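# Local Faithfulness and the Minimax Threshold for Variable Selection in Convex Regression with Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Chen and Lafferty showed that, for independent covariates, every relevant variable of a convex function appears in its additive approximation. We ask how weak such a variable can be and still be found. Let the regression function be bounded and convex, and let it depend on at most $s\ge2$ of $p$ independent covariates. The covariate densities on $[0,1]$ are unknown but bounded above and below, and the noise is subgaussian. For fixed $s$ and $\log p\le n$, we prove that the minimax threshold on the total $L^2$ effect of a variable has order

$$(\log p)^{1/4}\,n^{-\frac14-\frac1{s+3}}+\sqrt{\frac{\log p}{n}}.$$

No smoothness is assumed, and the bounds match up to constants that depend on $s$ and the model bounds. We also find the separation rate for testing a block of variables in fixed dimension. Its exponent depends only on the number of variables outside the block. The proof applies a local form of additive faithfulness on cells learned from the data. The procedure is not computationally efficient.

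## 1 Introduction

Convexity ties the interactions of a function to its main effects. Xu, Chen and Lafferty (2016) proved that, under a product density, a twice differentiable convex function cannot depend on a variable whose additive component is zero. They called this *additive faithfulness* and based a screening method on it. Their finite sample guarantee measures signal by the additive component itself. When the number $s$ of relevant variables is fixed, it requires a component of norm about $n^{-1/5}$, up to logarithms.

An additive component can be far smaller than the effect of its variable. We therefore measure a variable by its total effect, and ask for the smallest effect that any method can detect. For fixed $s$, bounded convex functions and independent covariates with densities bounded above and below, the answer is the geometric mean of

$$\sqrt{\log p/n}\qquad\text{and}\qquad n^{-2/(s+3)}+\sqrt{\log p/n}.$$

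The first quantity is the threshold in a sparse linear model. The term $n^{-2/(s+3)}$ is the minimax rate for estimating a bounded convex function of the *other* $s-1$ variables (Han and Wellner, 2016). To our knowledge, this threshold has not been determined before.

The corresponding problem under smoothness is well studied. Comminges and Dalalyan (2012) use the same measure of relevance and obtain separation rates for selection over Sobolev classes. Lundborg, Kim, Shah and Samworth (2024) obtain minimax significance tests over Hölder classes. With two derivatives and $s$ variables, the smooth testing rate is $n^{-4/(s+8)}$. Convex functions and functions with two bounded derivatives have the same estimation rate on the cube, so one might expect this rate here too. Our exponent is larger for every $s$, and it always exceeds $1/4$.

The main new ingredient is an inequality that bounds the total effect of a variable by local slopes and local curvatures. It quantifies the Hessian argument of Xu, Chen and Lafferty. All the curvatures have the same sign, so they can be added before their size is assessed. Our test learns a direction on part of the sample and evaluates it on the rest, as in Lundborg et al. Its cells come from the regions of Macbeath (1952), in the tradition of Bárány and Larman (1988). The lower bound uses the mixture method of Ingster and Suslina (2003).

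Xu, Chen and Lafferty also allow growing $s$ and some dependence, and their method is a quadratic program. We make no claim in those directions.

## 2 Setting and Notations

Setting:

1. We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and $Y=f(X)+\xi$.
2. For a set $A$ of coordinates, let $f_A=\mathbb E[f(X)\mid X_A]$. The *total effect* of a set $K$ is $\tau_K=\|f-f_{K^c}\|$, and $\tau_k=\tau_{\{k\}}$. Thus $\tau_k^2$ is the increase in optimal prediction risk when $X_k$ is dropped. Let $S=\{k:\tau_k>0\}$.
3. For $d\ge1$ and $L>0$, put
$$\varepsilon_d=n^{-2/(d+4)},\qquad \rho_d(L)^2=\sqrt{L/n}\,\Big(\varepsilon_d+\sqrt{L/n}\Big).$$

Assumptions:

**A1** The coordinates of $X$ are independent, with densities $\pi_j$ taking values in $[1/\kappa,\kappa]$.

**A2** The function $f$ is convex, $|f|\le B$, and $f$ is a function of $x_{J_0}$ for some set $J_0$ of size $s$, where $2\le s\le p$.

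**A3** $\mathbb E[e^{u\xi}\mid X]\le e^{\sigma^2u^2/2}$ for all real $u$.

Notation: $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the law of $X$. We use $|\cdot|$ for Euclidean length, volume or cardinality. For a parallelepiped $P$, let $P^*$ be its dilation by $3$ about its center. Positive constants $c,C$ depend only on $s,B,\sigma,\kappa$, and subscripts show any further dependence. Our procedures use these four numbers, but not $J_0$ or the densities.

### 2.1 Main Results

**Theorem 2.1.** *(Selection)*

*(a) Assume A1–A3. For each $\delta\in(0,1)$ there is a selector $\widehat S$ such that, with probability at least $1-\delta$,*
$$\{k:\tau_k\ge C_\delta\,\rho_{s-1}(\log p)\}\subset\widehat S\subset S.$$

*(b) Let $\log p\le n$. Fix any known design satisfying A1, and let $\xi\sim N(0,\sigma^2)$ be independent of $X$. For every selector there is an $f$ satisfying A2 for which*
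$$\min_{k\in S}\tau_k\ge c\,\rho_{s-1}(\log p)\qquad\text{and}\qquad\mathbb P(\widehat S\ne S)>1/4.$$

For bounded $p$, the sample size needed to find a small effect $\tau$ therefore has order $\tau^{-4(s+3)/(s+7)}$. When $\log p\ge n^{(s-1)/(s+3)}$, the threshold has the same order as in a linear model.

**Theorem 2.2.** *(Testing a block) Let $p=s$, let $A$ be a given set of $d$ coordinates with $1\le d<s$, and let $L=\log(1/\alpha)$ with $0<\alpha\le1/16$.*

*(a) Under A1–A3 there is a level $\alpha$ test of $\tau_{A^c}=0$ that, for each $\beta\in(0,1)$, has power at least $1-\beta$ whenever $\tau_{A^c}\ge C_\beta\,\rho_d(L)$.*

*(b) Let $L\le n$, with design and noise as in Theorem 2.1(b). Every level $\alpha$ test has power at most $1/2$ at some $f$ satisfying A2 and $\tau_{A^c}\ge c\,\rho_d(L)$.*

These rates require joint convexity.

**Proposition 2.3.** *In Theorem 2.1(b), replace convex functions by smooth functions that are convex in each variable separately and have Hessian norm at most $2B$. The conclusion then holds with $\rho_{s-1}(\log p)$ replaced by*
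$$\min\Big\{\big(\sqrt{\log p}/n\big)^{4/(s+7)},\ (\log p/n)^{1/4}\Big\}.$$

Both $4/(s+7)$ and $1/4$ are strictly smaller than $1/4+1/(s+3)$ for $s\ge2$.

## 3 Functions Whose Additive Components Are Too Small

Example 1: Take the uniform design and
$$f(x_1,x_2)=\big\{(x_1-\tfrac12)+\theta(x_2-\tfrac12)\big\}^2,\qquad 0<\theta\le1.$$
Here $\tau_2\ge\theta/6$, while the additive component of $x_2$ is $\theta^2\{(x_2-\frac12)^2-\frac1{12}\}$. With $p=s=2$, Theorem 2.1 finds $x_2$ when $\theta$ is a large multiple of $n^{-9/20}$. Its additive component then has order $n^{-9/10}$, far below the noise level.

Example 2: For $x\in[0,1]^d$ and $t\in[0,1]$, take
$$f(x,t)=|x|^2+a\,t\,g(x)+b\,t^2,$$
where $g$ consists of $M^d$ bumps of width $1/M$ with unknown signs. A larger $M$ hides the interaction better. But convexity forces $b\gtrsim a^2M^2$, so it also makes the main effect more visible. Section 6 balances these two effects. The next two sections show that no bounded convex function hides a variable better.

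## 4 Convex Functions are Locally Faithful

Let $Q=[-1,1]^s$, with points $z=(t,y)$, $t\in\mathbb R$. On $Q^*$ consider a weight $w(z)=w_1(t)w_2(y)$, where $\kappa^{-1}\le w_1\le\kappa$ and $\kappa^{1-s}\le w_2\le\kappa^{s-1}$. Put
$$E_1=[-3,-2],\quad E_2=[-1,1],\quad E_3=[2,3],\qquad V_i=E_i\times[-1,1]^{s-1}.$$
Let $\mathcal U$ be the partition of $Q^*$ into $6^s$ unit cubes. Define three vectors in $\mathbb R^3$ by
$$m_i=\int_{E_i}w_1(t)\,dt,\qquad m'_i=\int_{E_i}t\,w_1(t)\,dt,\qquad \lambda=m\times m'.\tag{4.1}$$
The cross product $\lambda$ is a second difference adapted to the weight.

**Theorem 4.1.** *Let $g$ be convex on a neighborhood of $Q^*$, and let $q$ be a bounded measurable function of $y$ alone. Set*
$$a_i=\int_{V_i}(g-q)w,\qquad b=\lambda\cdot a,\qquad \gamma=\sum_{U\in\mathcal U}\Big|\int_Ugw\Big|.$$
*Then $b\ge0$ and*
$$\int_Q(\partial_tg)^2\le C\big(|a|^2+b\gamma\big).$$

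*Proof.* Mollifications of $g$ are convex and converge uniformly on $Q^*$, and their gradients converge almost everywhere. By Fatou's lemma we may assume that $g$ is smooth.

**Step 1.** We bound the gradient by $\gamma$. Each $U$ contains a point where $|g|\le\eta:=\kappa^s\gamma$. The convex hull of such points from the $2^s$ corner cubes contains $2Q$. Hence $g\le\eta$ on $2Q$.

Choose $z_0\in Q$ with $g(z_0)\ge-\eta$. For $z\in2Q$, the point $z'=z_0-(z-z_0)/3$ lies in $2Q$, and $z_0=\frac14z+\frac34z'$. Thus $g(z)\ge-7\eta$. The oscillation of $g$ on $2Q$ is at most $8\eta$, so convexity gives
$$\sup_Q|\nabla g|\le8\eta\le C\gamma.\tag{4.2}$$

**Step 2.** We control the local main effect
$$F(t)=\int_{[-1,1]^{s-1}}g(t,y)w_2(y)\,dy,$$
which is convex. The vector $a$ differs from $(\int_{E_i}Fw_1)_i$ by a multiple of $m$. So $b=\det(m,m',a)$ is the integral over $E_1\times E_2\times E_3$, with weight $\prod_iw_1(t_i)$, of the determinant with rows $(1,t_i,F(t_i))$. That determinant equals
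$$\int_{t_1}^{t_3}\big(\min(u,t_2)-t_1\big)\big(t_3-\max(u,t_2)\big)F''(u)\,du\ \ge\ \int_{-1}^1F''=:b_0.$$
Hence $b\ge cb_0\ge0$. Also $b_0\le C\gamma$ by (4.2).

The $w_1$-averages of $F$ over the three intervals differ from one another by at most $C|a|$. For $t_i\in E_i$, convexity gives
$$F(t_3)-F(t_2)\ge F'(-1)(t_3-t_2),\qquad F(t_2)-F(t_1)\le F'(1)(t_2-t_1).$$
Averaging yields $F'(-1)\le C|a|$ and $F'(1)\ge-C|a|$. Since $F'(1)-F'(-1)=b_0$, we have $|F'|\le C|a|+b_0$ on $[-1,1]$. The $w_2$-weighted average $\bar g$ of $\partial_tg$ over $Q$ therefore satisfies
$$\bar g^{\,2}\le C(|a|^2+b_0^2)\le C(|a|^2+b\gamma).\tag{4.3}$$

**Step 3.** We control the variation of $\partial_tg$. Let $z,z'\in Q$, $v=z'-z$ and $H(\theta)=\nabla^2g(z+\theta v)$. Since $H$ is positive semidefinite, Cauchy–Schwarz gives
$$\big(\partial_tg(z')-\partial_tg(z)\big)^2\le\int_0^1H_{11}\,d\theta\cdot\int_0^1v^{\mathsf T}Hv\,d\theta.$$
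The last factor is $v\cdot(\nabla g(z')-\nabla g(z))\le C\gamma$.

Integrate over $z,z'\in Q$. Substitute $z+\theta v$ for $z'$ when $\theta\ge1/2$, and for $z$ otherwise. The Jacobian factor is at most $2^s$. With Jensen's inequality, this gives
$$\int_Q(\partial_tg-\bar g)^2\le C\iint_{Q\times Q}\big(\partial_tg(z')-\partial_tg(z)\big)^2\le C\gamma\int_Q\partial_t^2g\le C\gamma b_0.$$
Combining this with (4.3) completes the proof. □

## 5 Deterministic Conditions

Fix a set $J$ of $s$ coordinates, an index $k\in J$, and a set $A\subset J\setminus\{k\}$ of size $d\ge1$. Relabel so that $J=\{1,\dots,s\}$, $k=1$, and $A$ consists of the last $d$ coordinates of $J$. Let $h$ be any convex function on $[0,1]^A$ with $|h|\le B$. We construct cells on which $h$ is nearly affine.

**Boxes.** Cut $(0,1)$ at the points $\frac12(\frac45)^j$ and $1-\frac12(\frac45)^j$, $j\ge0$. On each resulting interval $I$ we have $\min(t,1-t)\le5|I|$. The intervals $I^*$ lie in $(0,1)$, and no point belongs to more than eight of them.

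A *box* $R$ is a product of $s$ such intervals. By geometric summation, $\sum_R|R|^\theta<\infty$ for every $\theta>0$. Retain the boxes with $|R|\ge1/n$. The others have total volume at most
$$n^{-9/10}\sum_R|R|^{1/10}\le Cn^{-9/10}.\tag{5.1}$$

**Cells.** Write a retained box as $R=R'\times R_A$. Rescale $R_A$ to $[-1,1]^d$ and apply Lemma 7.1 to $h/B$ with $\eta_R=(n|R|)^{-2/(d+4)}\le1$. The *cells* of $R$ are the products of $R'$ with the resulting parallelepipeds.

These cells cover $R$, and there are at most $C(n|R|)^{d/(d+4)}$ of them. Each cell $P$ satisfies $P^*\subset R^*$ and has an affine function $\ell_P(x_A)$ with $|h-\ell_P|\le B\eta_R$ on $P^*$. In particular, $|\ell_P|\le2B$ there. Across all boxes, each point lies in at most $C$ of the sets $P^*$. If $N$ is the total number of cells, it follows that
$$\frac Nn\le C\varepsilon_d^2,\qquad\sum_P\int_{P^*}(h-\ell_P)^2\le C\varepsilon_d^2,\qquad\sum_{P\text{ of }R}\Big(|P|+\frac1n\Big)\le C|R|.\tag{5.2}$$
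Indeed, the first two quantities are at most $Cn^{-4/(d+4)}\sum_R|R|^{d/(d+4)}$, and the third bound uses $n|R|\ge1$.

**Coefficients.** Let $I=I(P)$ be the first side of $P$, and let $\zeta_I$ be the increasing affine map taking $I$ onto $[-1,1]$. Choose an affine bijection $T_P$ taking $Q$ onto $P$ that acts on $t$ by $\zeta_I^{-1}$ and acts separately on $y$. The density of $X_J$ composed with $T_P$ is a weight of the kind in Section 4. Its vector (4.1) depends only on $I$, and we call it $\lambda_I$. Define
$$\phi_{P,i}=|P|^{-1/2}\mathbf 1_{T_PV_i},\qquad\chi_{P,U}=|P|^{-1/2}\mathbf 1_{T_PU}.$$
If $(e_j)$ lists all these functions, bounded overlap and Cauchy–Schwarz give
$$\sum_j\langle g,e_j\rangle^2\le C\|g\|^2,\qquad\Big\|\sum_j\theta_je_j\Big\|^2\le C\sum_j\theta_j^2\tag{5.3}$$
for all $g$ and $(\theta_j)$. Finally, let $r=f-\mathbb E[f\mid X_{-1}]$, so that $\|r\|=\tau_1$, and set
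$$a_{P,i}=\langle r,\phi_{P,i}\rangle,\qquad b_P=\lambda_{I(P)}\cdot a_P,\qquad\gamma_P=\sum_U|\langle f-\ell_P,\chi_{P,U}\rangle|.$$

**Theorem 5.1.** *(Deterministic) Assume A1 and A2 with $J_0=J$. For every $h$ as above, all $b_P$ are nonnegative, and*
$$\tau_1^2\le C\sum_P\big(|a_P|^2+b_P\gamma_P\big)+Cn^{-9/10},\tag{5.4}$$
$$\sum_P\big(|a_P|^2+b_P^2\big)\le C\tau_1^2,\qquad\sum_P\gamma_P^2\le C\big(\|f-h\|^2+\varepsilon_d^2\big).\tag{5.5}$$

*Proof.* Let $u$ be bounded and convex on $(0,1)$, with $u(1/2)=0$. Integration by parts and Cauchy–Schwarz give Hardy's inequality $\int_0^{1/2}u^2\le4\int_0^{1/2}t^2u'^2$. Applying it and its reflection in the first coordinate,
$$\tau_1^2\le\|f-f(\tfrac12,\cdot)\|^2\le C\int_{[0,1]^s}\min(x_1,1-x_1)^2(\partial_1f)^2\,dx.$$
By convexity the integrand is at most $4B^2$. The discarded boxes thus contribute at most $Cn^{-9/10}$, by (5.1).

On a cell $P$, apply Theorem 4.1 with $g=(f-\ell_P)\circ T_P$ and $q=(f-r-\ell_P)\circ T_P$. After a change of variables, it gives $b_P\ge0$ and
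$$|I(P)|^2\int_P(\partial_1f)^2\le C\big(|a_P|^2+b_P\gamma_P\big).$$
Summing proves (5.4).

The first part of (5.5) follows from (5.3) and $|\lambda_I|\le C$. The second follows from $\gamma_P^2\le C\int_{P^*}(f-\ell_P)^2$, bounded overlap and (5.2). □

Inequality (5.4) holds even when $h$ is a poor approximation to $f$. The quality of $h$ enters only in (5.5), where $L^2$ accuracy suffices.

### 5.1 The Test

Pair the observations. From each pair form a triple $(X,Y,X')$, where $(X,Y)$ is the first observation and $X'$ is $X$ with its first coordinate taken from the second observation. For a function $\psi$ of $x_J$, define $D\psi=Y\{\psi(X)-\psi(X')\}$. Under A1–A3, whether or not $J=J_0$,
$$\mathbb E\,D\psi=\langle r,\psi\rangle,\qquad\mathbb E(D\psi)^2\le4(B^2+\sigma^2)\|\psi\|^2.\tag{5.6}$$

Form four batches of $n_0=\lfloor n/8\rfloor$ triples. Given $\alpha\le1/2$, put $L=\log(1/\alpha)$, $G=\lceil8L\rceil$ and $n_1=\lfloor n_0/G\rfloor$. If $n_1=0$, do not reject. Otherwise use one batch for each step below.

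1. Compute the convex estimator $h$ of $f_A$ from Lemma 7.2 and construct its cells. The estimator has finitely many possible values, and we fix one construction for each.

2. For each $I$, estimate $m_i$ and $m_i'$ by the sample means of
$$\frac2{|I|}\mathbf 1_{E_i}(\zeta_I(X_1))\qquad\text{and}\qquad\frac2{|I|}\zeta_I(X_1)\mathbf 1_{E_i}(\zeta_I(X_1)).$$
Truncate the estimates to $[-3\kappa,3\kappa]$ and set $\widehat\lambda_I=\widehat m\times\widehat m'$.

3. Let $\widehat a_{P,i}$ be the sample mean of $D\phi_{P,i}$. Let $\widehat\gamma_{P,U}$ be the sample mean of $(Y-\ell_P(X))\chi_{P,U}(X)$, and put $\widehat\gamma_P=\sum_U|\widehat\gamma_{P,U}|$. Define
$$\widehat\psi=\sum_{P,i}\big(\widehat a_{P,i}+\widehat\gamma_P\widehat\lambda_{I(P),i}\big)\phi_{P,i},\qquad v^2=4(B^2+\sigma^2)\kappa^s\int\widehat\psi^{\,2}dx_J.$$

4. Form $G$ groups of $n_1$ triples, and let $Z$ be a median of the group means of $D\widehat\psi$ (Nemirovsky and Yudin, 1983). Reject if $Z>2v/\sqrt{n_1}$.

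We call this the test for $(k,A,J)$.

### 5.2 Probabilistic Condition: Controlling False Positives

**Theorem 5.2.** *Assume A1–A3. If $\tau_k=0$, the test for any $(k,A,J)$ rejects with probability at most $\alpha$.*

*Proof.* Condition on the first three batches. By (5.6), the group means have mean zero and variance at most $v^2/n_1$. Each exceeds the threshold with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-G/8}\le\alpha$. □

### 5.3 Probabilistic Condition: Controlling False Negatives

**Theorem 5.3.** *Assume A1–A3 with $J_0=J$. For each $\beta\in(0,1)$ there is $K=K(\beta,s,B,\sigma,\kappa)$ such that the test for $(k,A,J)$ rejects with probability at least $1-\beta$ whenever*
$$\tau_k^2\ge K\sqrt{L/n}\,\big(\varepsilon_d+\|f-f_A\|\big).\tag{5.7}$$

*Proof.* Write $\tau=\tau_k$ and $\Gamma=\varepsilon_d+\|f-f_A\|$. Since $\tau\le\Gamma$ and $\tau\le B$, condition (5.7) implies $K\sqrt{L/n}\le B$. For large $K$ we therefore have $n_1\ge cn/L$. Since $\varepsilon_d\ge n^{-2/5}$, it also implies
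$$\tau^2\ge cKn^{-9/10}.\tag{5.8}$$
By Lemma 7.2, $\|f-h\|\le C_\beta\Gamma$ with probability at least $1-\beta/4$. Condition on a first batch for which this holds.

**Step 1.** We bound the signal $W=\langle r,\widehat\psi\rangle$ from below. Let $\omega_{P,U}$ be the sign of $\langle f-\ell_P,\chi_{P,U}\rangle$. Because $b_P\ge0$, we have $W\ge W_1+W_2$, where
$$W_1=\sum_P\Big(\widehat a_P\cdot a_P+b_P\sum_U\omega_{P,U}\widehat\gamma_{P,U}\Big),\qquad W_2=\sum_P\widehat\gamma_P\,(\widehat\lambda_{I(P)}-\lambda_{I(P)})\cdot a_P.$$

The term $W_1$ is a mean of $n_0$ independent variables. By (5.4),
$$\mathbb EW_1=\sum_P(|a_P|^2+b_P\gamma_P)\ge c\tau^2-Cn^{-9/10}.$$
Using (5.6), the bound $|\ell_P|\le2B$ on $P^*$, (5.3) and (5.5),
$$\operatorname{Var}W_1\le\frac Cn\Big(\Big\|\sum_{P,i}a_{P,i}\phi_{P,i}\Big\|^2+\Big\|\sum_{P,U}b_P\chi_{P,U}\Big\|^2\Big)\le\frac{C\tau^2}n.$$

For $W_2$, the sample means from the second batch are unbiased and have variance at most $C/(n|I|)$. Truncation does not increase their errors, and the cross product is Lipschitz on bounded sets. Hence $\mathbb E|\widehat\lambda_I-\lambda_I|^2\le C/(n|I|)$. Also
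$$\mathbb E\widehat\gamma_P^2\le C(\gamma_P^2+1/n)\le C(|P|+1/n).$$
Cauchy–Schwarz, independence of the batches, (5.5) and (5.2) now give
$$\mathbb EW_2^2\le C\tau^2\sum_{R\text{ retained}}\frac{|R|}{n|I(R)|}\le\frac{C\tau^2\log n}n,$$
where $I(R)$ is the first side of $R$. For the last inequality, the boxes with first side $I$ have total volume $|I|$, and at most $C\log n$ intervals have length at least $1/n$.

By Chebyshev's inequality and (5.8), with probability at least $1-\beta/4$,
$$W\ge c\tau^2-Cn^{-9/10}-C_\beta\tau\sqrt{\log n/n}\ge\big(c-C_\beta K^{-1/2}\big)\tau^2.$$

**Step 2.** We bound the noise. Each $\widehat a_{P,i}$ and $\widehat\gamma_{P,U}$ has variance at most $C/n$, and $|\widehat\lambda_I|\le C$. By (5.3), (5.5) and (5.2),
$$\mathbb Ev^2\le C\sum_P\big(|a_P|^2+\gamma_P^2+1/n\big)\le C_\beta\Gamma^2.$$
Thus $v\le C_\beta\Gamma$ with probability at least $1-\beta/4$.

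**Step 3.** Given the first three batches, each group mean has expectation $W$ and variance at most $v^2/n_1$. It lies within $v\sqrt{8/(\beta n_1)}$ of $W$ except with probability $\beta/8$. Markov's inequality for the number of exceptional groups gives the same bound for $Z$, except with probability $\beta/4$.

On the intersection of the four events,
$$Z-\frac{2v}{\sqrt{n_1}}\ge\big(c-C_\beta K^{-1/2}\big)\tau^2-C_\beta\Gamma\sqrt{L/n}.$$
By (5.7), this is positive for large $K$. □

*Proof of Theorems 2.1(a) and 2.2(a).* For $K'\ge1$,
$$\tau\ge K'\rho_d(L)\quad\Longrightarrow\quad\tau^2\ge\tfrac12K'\sqrt{L/n}\,(\varepsilon_d+\tau).\tag{5.9}$$

For selection, run the test for every $(k,J\setminus\{k\},J)$ at level $\delta/(2p^s)$, so that $L\le C_\delta\log p$. Select $k$ if any of its tests rejects. There are at most $p^s$ tests, so Theorem 5.2 bounds the probability of a false positive by $\delta/2$. If $k\in S$, $J=J_0$ and $A=J\setminus\{k\}$, then $\|f-f_A\|=\tau_k$. Apply (5.9) and Theorem 5.3 with $\beta=\delta/(2s)$.

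For a block, run the test for $(k,A,\{1,\dots,s\})$ at level $\alpha/s$ for each $k\notin A$, and reject if any of them does. The level is at most $\alpha$. The Efron–Stein inequality, conditionally on $X_A$, gives $\tau_{A^c}^2\le\sum_{k\notin A}\tau_k^2$. So some $k\notin A$ has $\tau_k^2\ge\|f-f_A\|^2/s$. Apply (5.9) to $\tau_{A^c}$, and Theorem 5.3 to this $k$. □

## 6 Lower Bounds

Take the design and noise of Theorem 2.1(b). Fix a set $A$ of $d<s$ coordinates and an index $k\notin A$. Write $x=x_A$ and $t=x_k$. Let $f_0=B|x|^2/(2d)$, and let $\mathbb P_0$ be the corresponding law of the sample.

**Lemma 6.1.** *Let $0<L\le n$ and $\eta>0$. There is a prior on convex functions of $(x,t)$, bounded by $B$, such that $\tau_j\ge c_\eta\rho_d(L)$ for every $j\in A\cup\{k\}$, and whose mixture law $\bar{\mathbb P}_k$ satisfies*
$$\bar{\mathbb P}_k(E)^2\le e^{\eta L}\,\mathbb P_0(E)\qquad\text{for all events }E.$$

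*Proof.* Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$. For an integer $M\ge1$, numbers $a,b\ge0$ and independent uniform signs $\omega_i$, define
$$f_\omega=f_0+\Delta_\omega,\qquad\Delta_\omega=a\,t\sum_{i\in\{0,\dots,M-1\}^d}\omega_i\varphi(Mx-i)+b\,t^2.$$
Then $|\Delta_\omega|\le a+b$. By A1 and the linear independence of $1,t,t^2$,
$$\tau_k^2\ge c(a^2+b^2),\qquad\tau_j\ge c-(a+b)\quad(j\in A).\tag{6.1}$$

For an independent copy $\omega'$ of $\omega$, the Gaussian likelihood gives
$$\mathbb E_0\Big(\frac{d\bar{\mathbb P}_k}{d\mathbb P_0}\Big)^2=\mathbb E_{\omega,\omega'}\Big(\mathbb E_Xe^{\Delta_\omega\Delta_{\omega'}/\sigma^2}\Big)^n.$$
If $a+b\le\sigma$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ bounds this by
$$\mathbb E_{\omega,\omega'}\exp\big\{n\langle\Delta_\omega,\Delta_{\omega'}\rangle/\sigma^2+n(a+b)^4/\sigma^4\big\}.$$
The bumps have disjoint supports. The inner product is therefore $b^2\mathbb EX_k^4$ plus a sum of $M^d$ independent centered variables, each bounded by $C(a^2+ab)M^{-d}$. Hoeffding's lemma yields
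$$\log\mathbb E_0\Big(\frac{d\bar{\mathbb P}_k}{d\mathbb P_0}\Big)^2\le C\big\{n^2(a^2+ab)^2M^{-d}+nb^2+n(a+b)^4\big\}.\tag{6.2}$$

Put $\nu=\sqrt{L/n}\le1$. For a small constant $\theta$, choose
$$M=\lceil n^{1/(d+4)}\rceil,\qquad b=\theta\nu,\qquad a=\theta\sqrt{\nu\varepsilon_d}\;\mathbf 1\{\nu\le\varepsilon_d\}.$$
Since $M^2\le4/\varepsilon_d$, the Hessian of $f_\omega$ satisfies
$$H_{tt}=2\theta\nu,\qquad|H_{tx}|^2\le C\theta^2\nu,\qquad H_{xx}\succeq(B/d-C\theta)\,\mathrm{Id}.$$
For small $\theta$ it is positive semidefinite by the Schur complement criterion, and $|f_\omega|\le B$.

We have $a^2+b^2\ge\theta^2\rho_d(L)^2/2$ and $\rho_d(L)\le\sqrt2$, so (6.1) gives the required effects. Finally, $ab\le a^2$ and $M^d\ge n\varepsilon_d^2$, so the right side of (6.2) is at most $C\theta^2L$. Take $C\theta^2\le\eta$ and apply Cauchy–Schwarz. □

*Proof of Theorem 2.2(b).* Use $\eta=1/2$. The function $f_0$ satisfies the null hypothesis, so the average power under the prior is at most $\alpha^{1/4}\le1/2$. □

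*Proof of Theorem 2.1(b).* Use $d=s-1$, $L=\log p$ and $\eta=\log2/\log s\le1$. Since $p\le s(p-d)$, we have $e^{\eta L}\le2(p-d)$. For small $c$, the function $f_0$ and all functions in the priors meet the signal condition.

Suppose a selector has error probability at most $1/4$ at all of them. The events $E_k=\{\widehat S=A\cup\{k\}\}$, $k\notin A$, are disjoint errors under $\mathbb P_0$. One of them has $\mathbb P_0(E_k)\le1/(4(p-d))$. Lemma 6.1 gives $\bar{\mathbb P}_k(E_k)\le2^{-1/2}<3/4$, a contradiction. □

*Proof of Proposition 2.3.* In the same construction, with $d=s-1$ and $L=\log p$, take
$$b=0,\qquad M=\lceil(n^2/L)^{1/(d+8)}\rceil,\qquad a=\theta\min\{(\sqrt L/n)^{4/(d+8)},(L/n)^{1/4}\}.$$
Then $aM^2\le4\theta$. For small $\theta$, each $f_\omega$ is bounded by $B$, convex in $x$ and affine in $t$, and has Hessian norm at most $2B$. The right side of (6.2) is at most $C\theta^4L$. Now use (6.1) and repeat the preceding proof. □

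## 7 Supporting Technical Results

### 7.1 Covers Adapted to a Convex Function

Covers of the following size by Macbeath regions are known for convex bodies; see Arya, da Fonseca and Mount (2017). We prove the version for functions, with bounded overlap, that is used above.

We need two classical facts. By Auerbach's lemma, every origin-symmetric convex body $M\subset\mathbb R^d$ has a centered parallelepiped $\Lambda$ with $M\subset\Lambda\subset dM$. Its polar therefore satisfies $|M||M^\circ|\ge d^{-d}4^d/d!$. By Rogers and Shephard (1957), $|G-G|\le\binom{2d}d|G|$ for compact convex $G\subset\mathbb R^d$.

**Lemma 7.1.** *Let $h$ be convex on $[-3,3]^d$ with $|h|\le1$, and let $0<\eta\le1$. Then $[-1,1]^d$ can be covered by at most $C\eta^{-d/2}$ parallelepipeds $P_i$ such that:*

1. *each $P_i^*$ lies in $[-2,2]^d$;*
2. *each point lies in at most $C$ of the sets $P_i^*$;*
3. *on each $P_i^*$, the function $h$ is within $\eta$ of an affine function.*

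*Here $C$ depends only on $d$.*

*Proof.* Subgradients of $h$ on $[-2,2]^d$ have length at most $2$. Replace $h$ by the supremum of its supporting affine functions at these points. This leaves it unchanged on $[-2,2]^d$ and makes it convex and $2$-Lipschitz on $\mathbb R^d$. Put $H=h+|x|^2/2$ and
$$M_x=\{v:H(x+v)+H(x-v)-2H(x)\le\eta\}.$$
This is a symmetric convex body inside the unit ball. On $x+M_x$, the function $h$ exceeds a supporting affine function at $x$ by at most $\eta$.

**Step 1.** Nearby bodies are comparable. Choose $p_x\in\partial H(x)$ and let
$$H_x(v)=H(x+v)-H(x)-p_x\cdot v\ge0.$$
By convexity, $H_x\le\eta/2$ on $\frac12M_x$. For $u,v\in\frac14M_x$ we therefore have $H_x(u+v)+H_x(u-v)-2H_x(u)\le\eta$. Thus $z-x\in\frac14M_x$ implies $M_x\subset4M_z$. Applying this twice,
$$z-x\in\tfrac1{16}M_x\quad\Longrightarrow\quad\tfrac14M_x\subset M_z\subset4M_x.\tag{7.1}$$

**Step 2.** We show that
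$$\int_{[-2,2]^d}\frac{dx}{|M_x|}\le C\eta^{-d/2}.\tag{7.2}$$
Consider the approximate subdifferential
$$G_x=\{y:H(x+v)\ge H(x)+y\cdot v-\eta\text{ for all }v\}.$$
It is compact and convex and contains $p_x$. For $x\in[-2,2]^d$ it lies in a ball of radius $C$ about the origin.

Let $v\in\partial M_x$. After changing its sign if necessary, $H_x(v)\ge\eta/2$. Then $H_x(\theta v)+\eta\ge\theta\eta/2$ for all real $\theta$. The Hahn–Banach theorem gives $y\in G_x$ with $(y-p_x)\cdot v=\eta/2$. Comparing support functions, we obtain $G_x-G_x\supset\frac\eta2M_x^\circ$. The two classical facts now give
$$|M_x|^{-1}\le C\eta^{-d}|G_x|.$$

To integrate $|G_x|$, use the change of variables $(x,y)\mapsto(x,x+y)$ of Minty (1962), which preserves volume. If $y\in G_x$ and $y'\in G_{x'}$, adding the defining inequalities gives $(y-y')\cdot(x-x')\ge-2\eta$. If also $x+y=x'+y'$, then $|x-x'|^2\le2\eta$. So each value of $x+y$ confines $x$ to a set of volume at most $C\eta^{d/2}$. Since $x+y$ is bounded, $\int_{[-2,2]^d}|G_x|\,dx\le C\eta^{d/2}$. This proves (7.2).

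**Step 3.** Let $\theta=1/(816d)$. Consider points $x_i\in[-1,1]^d$ for which the sets $x_i+\theta M_{x_i}$ are disjoint. By (7.1), each set contributes at least $(\theta/4)^d$ to the integral in (7.2). There are thus at most $C\eta^{-d/2}$ points. Take a maximal such family.

For $x\in[-1,1]^d$, the set $x+\theta M_x$ meets some $x_i+\theta M_{x_i}$. Applying (7.1) at a common point gives $M_x\subset16M_{x_i}$, so $x\in x_i+17\theta M_{x_i}$. Choose centered parallelepipeds with $M_{x_i}\subset\Lambda_i\subset dM_{x_i}$, and set $P_i=x_i+17\theta\Lambda_i$. These cover $[-1,1]^d$, and $P_i^*\subset x_i+\frac1{16}M_{x_i}$. Properties 1 and 3 follow.

If $z\in P_i^*$, then (7.1) shows that $x_i+\theta M_{x_i}$ lies in $z+M_z$ and has volume at least $(\theta/4)^d|M_z|$. These sets are disjoint, so at most $(4/\theta)^d$ indices have $z\in P_i^*$. This is property 2. □

### 7.2 Least Squares over a Net

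Let $\mathcal C$ be the class of convex functions on $[0,1]^d$ bounded by $B$. By Theorem 3.1 of Guntuboyina and Sen (2013), its metric entropy in Lebesgue $L^2$ at radius $\varepsilon\le1$ is at most $C\varepsilon^{-d/2}$. Fix an $\varepsilon_d$-net $\mathcal N\subset\mathcal C$ with $\log|\mathcal N|\le Cn\varepsilon_d^2$. The following bound is standard.

**Lemma 7.2.** *Assume A1–A3, $|A|=d$ and $n\ge8$. Let $h$ minimize the empirical squared error $(Y-g(X_A))^2$ over $g\in\mathcal N$, using $n_0=\lfloor n/8\rfloor$ observations. Then $\|h-f_A\|\le C_\beta\varepsilon_d$ with probability at least $1-\beta$.*

*Proof.* By independence, $f_A\in\mathcal C$. Given $X_A$, the residual $Y-f_A$ is centered and subgaussian with variance parameter $\sigma^2+B^2$. Put $Z_g=(Y-g)^2-(Y-f_A)^2$ and $\theta=1/(4(\sigma^2+B^2))$. Since $|g-f_A|\le2B$,
$$\mathbb Ee^{-\theta Z_g}\le\mathbb Ee^{-\theta(g-f_A)^2/2}\le e^{-\theta\|g-f_A\|^2/4}.$$
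Write $\bar Z_g$ for the sample mean. By Markov's inequality and a union bound, with probability at least $1-\beta/2$,
$$\tfrac14\|g-f_A\|^2\le\bar Z_g+\frac{\log(2|\mathcal N|/\beta)}{\theta n_0}\qquad\text{for all }g\in\mathcal N.$$

Choose $g_0\in\mathcal N$ with $\|g_0-f_A\|\le C\varepsilon_d$. Then $\bar Z_{g_0}$ has mean at most $C\varepsilon_d^2$ and variance at most $C\varepsilon_d^2/n\le C\varepsilon_d^4$. Hence $\bar Z_h\le\bar Z_{g_0}\le C_\beta\varepsilon_d^2$ with probability at least $1-\beta/2$. Taking $g=h$ in the display proves the lemma. □
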